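# Exact Minimax Risk and Sharp Adaptive Covariance Function Estimation for Functional and Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The covariance function of a smooth random curve is to be estimated from $n$ independent copies, each observed with noise at $m$ random locations. Earlier work describes the order of the minimax risk. We find its exact asymptotic value when $m\to\infty$, however slowly, including at the transition between sparse and dense sampling. We also prove that the formula fails for every fixed $m$. The risk is attained by an estimator that does not know the smoothness, the radius of the class, the mean function, the noise level or the design density. Its main ingredient is a matrix filter in which a pilot estimate of the covariance function takes the place of the reproducing kernel in one argument.

**Key words:** Adaptive estimation, covariance function, exact minimax risk, functional data analysis, phase transition, Pinsker constant, reproducing kernel Hilbert space.

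## 1 Introduction

Principal component analysis, regression and classification of curves all start from an estimate of the covariance function. In most applications the curves are seen only at finitely many points and with error. This paper asks exactly how accurate such an estimate can be.

Let $X$ be a random function on $\mathcal T=[0,1]$ with mean $\mu_0$ and covariance function $C_0$. We observe
$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le m,\tag{1}$$
where $m\ge2$ and the $X_i$ are copies of $X$. The $T_{ij}$ have an unknown density $p$ with $0<p_-\le p\le p_+<\infty$. The $\varepsilon_{ij}$ are identically distributed with mean zero and variance $\sigma_0^2<\infty$. All these variables are independent.

Estimators for this model were studied by Yao, Müller and Wang (2005), Hall, Müller and Wang (2006), and Paul and Peng (2009). Our starting point is the work of Cai and Yuan (2010). They assumed that $X$ lies in a reproducing kernel Hilbert space whose kernel has eigenvalues $\rho_k\asymp k^{-2\alpha}$. For the integrated squared error they obtained the upper bound $O_p\{(nm/\log n)^{-2\alpha/(2\alpha+1)}+n^{-1}\}$, and a lower bound of the same form without the logarithm.

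Wong and Zhang (2017) added a positivity constraint and trace norm penalties, with rates that also contain logarithms. Gupta and Sriperumbudur (2026) analyzed spectral regularization under a uniform design. Their rate agrees with that of Cai and Yuan for bounded $m$ and has no logarithm once $m$ grows fast enough. Terada and Yara (2026) reached the rate, up to a higher power of the logarithm, with neural networks. Yan and Yao (2026) found the slower minimax rate for larger classes without tensor product structure. All these results concern the order of the risk.

We determine the risk itself. Suppose that the expected squared norm of $X$ is at most $M_0$, that linear functionals of $X-\mu_0$ have kurtosis at most $c_0\ge3/2$, and that the errors are normal. Under a regularity condition on the kernel and the design, the minimax mean integrated squared error is asymptotically equivalent to
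$$\mathcal R^*_{n,m}=\max_{0\le\theta\le\rho_1M_0}\left\{\frac{(c_0-1)\theta^2}{n}+2\mathsf P\,\theta\Big(M_0-\frac{\theta}{\rho_1}\Big)^{\frac1{2\alpha+1}}(nm)^{-\frac{2\alpha}{2\alpha+1}}\right\}\tag{2}$$
if and only if $m\to\infty$. Here $\mathsf P$, given in (7), is the constant of Pinsker (1980) for univariate regression. One estimator, which uses only the eigenfunctions of the kernel, attains (2). For bounded $m$ the same estimator has risk of the optimal order.

Formula (2) also describes the phase transition at $m\asymp n^{1/(2\alpha)}$. There the minimax risk is strictly smaller than the sum of its sparse and dense limits, because the two sources of error compete for the same budget $M_0$.

Section 2 constructs the estimator and Section 3 comments on its computation. The main results are in Section 4, and their limitations are discussed in Section 5. Section 6 contains the proofs, apart from one technical lemma proved in the Appendix.

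## 2 Methodology

We first record what positive definiteness implies about the Fourier coefficients of $C_0$, and then build the estimator on these facts.

### 2.1 The covariance function as its own kernel

Let $K$ be a continuous kernel with Mercer expansion $K=\sum_k\rho_k\varphi_k\otimes\varphi_k$. The $\varphi_k$ are orthonormal in $L_2(\mathcal T)$, $\rho_1\ge\rho_2\ge\cdots>0$, and $\rho_k\asymp k^{-2\alpha}$ for some $\alpha>1/2$. The associated space $\mathcal H(K)$ has squared norm $\sum_k\langle f,\varphi_k\rangle^2/\rho_k$. The eigenfunctions need not be uniformly bounded.

Write $x_k=\langle X,\varphi_k\rangle$ and $a_{jk}=\operatorname{Cov}(x_j,x_k)$, so that $C_0=\sum a_{jk}\varphi_j\otimes\varphi_k$. For a given $R$, put $A_R=(a_{jk})_{j,k\le R}$ and $\mathbf a_k=(a_{1k},\dots,a_{Rk})^\top$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The symbol $\Pi_d$ denotes projection on the first $d$ eigenfunctions or coordinates.

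**Theorem 1** *Suppose $\mathbb E\|X\|^2_{\mathcal H(K)}\le M_0$. Then $\sum_ka_{kk}/\rho_k\le M_0$. Moreover, for all $R$, $k$ and all $R\times R$ matrices $B$,*
$$|B\mathbf a_k|^2\le a_{kk}\|BA_RB^\top\|,\qquad \operatorname{tr}A_R^{1/(2\alpha)}\le c,\tag{3}$$
*where $c$ depends only on $K$ and $M_0$.*

The first inequality shows that the bias from shrinking a column is controlled by $A_R$. One may therefore smooth with the kernel $C_0\otimes K$ instead of $K\otimes K$. The second inequality bounds the resulting variance. The corresponding quantity for $K\otimes K$ is $\sum_{j\le R}\rho_j^{1/(2\alpha)}\asymp\log R$.

### 2.2 Covariance function estimate

Put $N=nm$, $\ell=\lceil\log N\rceil$ and $\Lambda_d=\sup_t\sum_{k\le d}\varphi_k^2(t)$, with $\Lambda_0=0$. Let $D$ be the largest integer with $D\Lambda_D\le N\ell$. Write $\phi=(\varphi_1,\dots,\varphi_D)^\top$ and $A=A_D$. We call the leading $\ell\times\ell$ block of a matrix its *corner*. Throughout, $n$ is large enough for the following steps to be defined.

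**Raw matrices.** A raw matrix is computed from a number $\eta\in(0,1/8]$ and two disjoint sets of curves, of sizes $n_0$ and $n_1$. Let $\hat G$ be the average of $\phi(T_{ij})\phi(T_{ij})^\top$ over the first set, and put $\Omega=(\hat G+N^{-1}I)^{-1}$.

Divide the observations on each curve of the second set into groups $0,1,2$, of sizes
$$m_0=\lfloor\eta m\rfloor,\qquad m_1=\lceil\eta m\rceil,\qquad m_2=m-m_0-m_1\ge m/4.$$
Let $J$ be the largest integer with $\Lambda_J\le\log(1+m_0)$. With $\operatorname{ave}_g$ the average over group $g$, compute for each curve
$$\begin{aligned}\tilde x&=\Pi_J\Omega\operatorname{ave}_0\{Y\phi(T)\},\qquad U=\Omega\operatorname{ave}_1\{Y\phi(T)\},\\ V&=\tilde x+\Omega\operatorname{ave}_2\{(Y-\tilde x^\top\phi(T))\phi(T)\},\end{aligned}\tag{4}$$
where $\tilde x=0$ if $J=0$. The raw matrix is the sample cross-covariance
$$Z=\hat S(U,V):=\frac1{n_1-1}\sum_i(U_i-\bar U)(V_i-\bar V)^\top.$$

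Let $n_*=\lceil n/(8\sqrt{\log n})\rceil$. We use four raw matrices.

- $Z^{(0)}$ uses all the curves, with $(n_0,n_1)=(n_*,n-n_*)$ and $\eta=1/8$.
- For a given $\eta$, the first $n-2n_*$ curves are divided between $Z^{(1)}$ and $Z^{(2)}$. The former has $n_0=n_1=\lceil\eta n\rceil$. The latter has $n_0=\lceil\eta n\rceil$ and $n_1=n-2n_*-3\lceil\eta n\rceil$.
- $Z^{(3)}$ uses the last $2n_*$ curves, with $n_0=n_1=n_*$ and $\eta=1/8$.

**Filtering.** Take a tuning vector $q=(\eta,R,\delta,a,\lambda)$. Let $\tilde A$ be the symmetric nonnegative definite matrix nearest in Frobenius norm to the leading $R\times R$ block of $Z^{(1)}$. Define
$$\Gamma=\tilde A+\delta I,\qquad W_k=\big(I-\sqrt\lambda\,k^a\,\Gamma^{-1/2}\big)_+,\qquad R<k\le D,\tag{5}$$
where $(\cdot)_+$ replaces negative eigenvalues by zero.

The $D\times D$ matrix $\hat A_q$ copies the leading $R\times R$ block of $Z^{(2)}$, with the corner set to zero. For $k>R$, apply $W_k$ to the first $R$ entries of column $k$ of $Z^{(2)}$. The result fills the first $R$ entries of both column $k$ and row $k$ of $\hat A_q$. All other entries are zero.

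**Selection.** Let $\hat q$ minimize $\|\hat A_q-Z^{(3)}\|_F$ over the grid
$$\begin{gathered}1/\eta\in\{8,9,\dots,8+\lceil\log n\rceil\},\qquad R\in\{2^i\ell:i\ge0\}\cap[1,D],\qquad\delta\in\{e^{-i}:0\le i\le\ell\},\\ a\in\{i/\ell^2:1\le i\le\ell^3\},\qquad\lambda\in\{e^{-i/\ell}:0\le i\le\ell^2\}.\end{gathered}$$
The estimator is
$$\hat C(s,t)=\phi(s)^\top\big(\hat A_{\hat q}+\Pi_\ell Z^{(0)}\Pi_\ell\big)\phi(t).\tag{6}$$

**Remark 1** The scalar form of (5) is the filter of Pinsker (1980). Matsuda (2022) extended Pinsker's theorem to vector-valued Gaussian sequences by matrix shrinkage. Subtracting a pilot fit, as in $V$, is a familiar way to reduce variance in random design regression (see Efromovich, 1999). Projection estimates based on products of distinct observations are also standard (see Yan and Yao, 2026), as is hold-out selection. The feature particular to (5) is that the filter is built from an estimate of the target itself, as (3) suggests.

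## 3 Computation

The grid has $O(\ell^8)$ points. Each requires only matrix products, inversions and a spectral decomposition, in dimension at most $D\le\sqrt{N\ell}$. The matrix in (6) may be replaced by the nearest symmetric nonnegative definite matrix, which cannot increase the error. If $b$ is a unit eigenvector of that matrix, then $b^\top\phi$ is an estimated functional principal component.

## 4 Rates of Convergence and Exact Constants

Let $\mathcal P$ be the set of laws of $X$ such that

(a) $X\in\mathcal H(K)$ almost surely and $\mathbb E\|X\|^2_{\mathcal H(K)}\le M_0$;

(b) $\mathbb E\langle X,f\rangle^4\le c_0(\mathbb E\langle X,f\rangle^2)^2$ for all $f\in L_2(\mathcal T)$.

Cai and Yuan (2010) use this class with strict inequality in (a) and an additional pointwise version of (b). The laws in our lower bounds meet those requirements too. Let $\mathcal P_c$ be the class obtained by imposing (b) on $X-\mu_0$ instead of $X$. The two classes have the same mean-zero members, which form the class $\mathcal P_0$.

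Put $\omega_k=\int\varphi_k^2/p$ and
$$\kappa=\limsup_{k\to\infty}k^{2\alpha}\rho_k,\qquad\omega=\limsup_{d\to\infty}\frac1d\sum_{k\le d}\omega_k,\qquad\mathsf P=\{(2\alpha+1)\kappa\}^{\frac1{2\alpha+1}}\Big(\frac{\alpha\sigma_0^2\omega}{\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}.\tag{7}$$
Write $r_N=N^{-2\alpha/(2\alpha+1)}$ and $\nu=r_N+n^{-1}$. For a given law, let
$$\theta=\sum_ka_{kk}\le\rho_1M_0,\qquad\mathcal V=\mathbb E\|X-\mu_0\|_{L_2}^4-\|C_0\|_{L_2}^2.$$

**Theorem 2** *The following hold uniformly over $\mathcal P\cup\mathcal P_c$.*

*(i) There is a constant $c$ such that $\mathbb E\|\hat C-C_0\|^2_{L_2}\le c\nu$ for all large $n$ and all $m\ge2$.*

*(ii) As $\min(n,m)\to\infty$,*
$$\mathbb E\|\hat C-C_0\|_{L_2}^2\le\frac{\mathcal V}n+2\mathsf P\,\theta\Big(M_0-\frac\theta{\rho_1}\Big)^{\frac1{2\alpha+1}}r_N+o(\nu).\tag{8}$$

To first order, $\mathcal V/n$ is the risk of the sample covariance function of fully observed curves. The second term is the cost of discrete, noisy observation. The errors need only two moments.

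For the lower bound we use one more condition.

(R) Both upper limits in (7) are limits, and $\sum_{k\le d}\|(I-\Pi_d)(\varphi_k/p)\|_{L_2}^2=o(d)$.

For the uniform design, (R) asks only that $k^{2\alpha}\rho_k$ converge, and $\omega=1$. For the trigonometric basis, the requirements on $p$ always hold, with $\omega=\int1/p$. To see this, approximate $1/p$ within $\epsilon$ in $L_2$ by a trigonometric polynomial. All but a bounded number of terms of the sum in (R) are then at most $2\epsilon^2$. Thus the periodic Sobolev space with squared norm $\int f^2+\int(f^{(\alpha)})^2$ satisfies (R), with $\rho_1=1$ and $\kappa=\pi^{-2\alpha}$. The factor $\int1/p$ is known from univariate regression (Efromovich and Pinsker, 1996).

For a class $\mathcal Q$, let $\mathcal R_{n,m}(\mathcal Q)=\inf_{\tilde C}\sup_{\mathcal Q}\mathbb E\|\tilde C-C_0\|^2_{L_2}$. The estimators in this infimum may use $K$, $p$, $\sigma_0$, $M_0$ and $c_0$.

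**Theorem 3** *Assume (R), $c_0>1$, and normal errors with $\sigma_0>0$.*

*(i) As $n\to\infty$, $\mathcal R_{n,m}(\mathcal P_0)\ge(1-o(1))\mathcal R^*_{n,m}$, uniformly in $m\ge2$.*

*(ii) For every fixed $m$, $\liminf_{n\to\infty}\mathcal R_{n,m}(\mathcal P_0)/\mathcal R^*_{n,m}>1$.*

The two bounds combine to give the main result.

**Theorem 4** *Assume the conditions of Theorem 3 and $c_0\ge3/2$. Let $n\to\infty$ and $m=m_n\ge2$. For $\mathcal Q=\mathcal P_0$ or $\mathcal Q=\mathcal P_c$,*
$$\frac{\mathcal R_{n,m}(\mathcal Q)}{\mathcal R^*_{n,m}}\to1\quad\text{if and only if}\quad m\to\infty.$$
*In that case $\sup_{\mathcal Q}\mathbb E\|\hat C-C_0\|_{L_2}^2=(1+o(1))\mathcal R^*_{n,m}$. The same statements hold for $\mathcal Q=\mathcal P$ when $m=o(n^{1/(2\alpha)})$.*

In the sparse phase, where $m\to\infty$ and $m=o(n^{1/(2\alpha)})$, all three classes have minimax risk
$$(1+o(1))\,2(2\alpha+1)\rho_1\mathsf P\Big(\frac{M_0}{2\alpha+2}\Big)^{\frac{2\alpha+2}{2\alpha+1}}(nm)^{-\frac{2\alpha}{2\alpha+1}}.\tag{9}$$
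The least favorable laws spend the fraction $1/(2\alpha+2)$ of $M_0$ on high frequencies and the rest on $\varphi_1$.

When $m\gg n^{1/(2\alpha)}$, that fraction tends to zero, and (2) is equivalent to $(c_0-1)\rho_1^2M_0^2/n$. When $m\asymp n^{1/(2\alpha)}$, both terms in (2) matter. They have different maximizers, so the risk is strictly below the sum of the two limiting expressions.

## 5 Discussions

Two constants remain undetermined. For fixed $m$, the ratio of the minimax risk to (2) stays bounded and stays away from one, and its lower and upper limits approach one as $m$ increases. We do not find its limit. Also, condition (b) is not invariant under shifts of $X$. For the class $\mathcal P$ with $m\gtrsim n^{1/(2\alpha)}$, we obtain the order and the bounds of Theorems 2 and 3, but we do not claim that the constants match.

Theorem 2 assumes that $p$ is bounded above, which the statement of Theorem 4 of Cai and Yuan (2010) does not require. It dispenses with their fourth moment condition on the errors, their preliminary estimate of the mean, and their choice of tuning parameter in terms of $\alpha$.

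The sample splits in Section 2 are chosen to simplify the proofs, and the remainder terms may decay slowly. We make no claim about performance in small samples.

## 6 Proofs

Constants $c$ depend only on $K$, $p$, $\sigma_0$, $M_0$ and $c_0$. Subscripts indicate further dependence. Unless stated otherwise, $o(\cdot)$ refers to $n\to\infty$ with auxiliary constants fixed, and is uniform in $m\ge2$ and in the law of $X$. Matrices of order $R$ are padded with zeros when needed, and $e_k$ is the $k$th coordinate vector.

Put $\tau_d=\sup_t\sum_{k>d}\rho_k\varphi_k^2(t)$. By Mercer's theorem, $\tau_0<\infty$ and $\tau_d\to0$. The Cauchy–Schwarz inequality gives
$$\sup_t\Big|\sum_{k\in S}\langle f,\varphi_k\rangle\varphi_k(t)\Big|^2\le\tau_d\|f\|^2_{\mathcal H(K)}\qquad\text{for }S\subset\{k:k>d\}.\tag{10}$$
Since $d\le\Lambda_d\le\tau_0/\rho_d$,
$$c^{-1}(N\ell)^{1/(2\alpha+1)}\le D\le\sqrt{N\ell},\qquad\rho_D=o(r_N).\tag{11}$$
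For a finite index set $\mathcal B$, let $G_{\mathcal B}=(\int\varphi_j\varphi_kp)_{j,k\in\mathcal B}$. Completing the square gives
$$(G_{\mathcal B}^{-1})_{kk}=\max_f\Big\{2\int f\varphi_k-\int f^2p\Big\}=\omega_k-\min_f\int(f-\varphi_k/p)^2p,\tag{12}$$
where $f$ ranges over the span of $\{\varphi_j:j\in\mathcal B\}$.

### 6.1 Proof of Theorem 1

The first claim follows from $a_{kk}\le\mathbb Ex_k^2$. For a unit vector $b$,
$$(b^\top B\mathbf a_k)^2=\operatorname{Cov}\{b^\top B(x_1,\dots,x_R)^\top,x_k\}^2\le a_{kk}\,b^\top BA_RB^\top b.$$
Taking the supremum over $b$ proves the first inequality in (3). By concavity of $z\mapsto z^{1/(2\alpha)}$ and Hölder's inequality,
$$\operatorname{tr}A_R^{1/(2\alpha)}\le\sum_ja_{jj}^{1/(2\alpha)}\le M_0^{1/(2\alpha)}\Big(\sum_j\rho_j^{1/(2\alpha-1)}\Big)^{1-1/(2\alpha)}.$$
The series converges because $2\alpha/(2\alpha-1)>1$. ∎

### 6.2 Proof of Theorem 2

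The properties of a raw matrix are collected in a lemma, whose proof is in the Appendix.

**Lemma 5** *Fix $\eta$. Let $Z$ be a raw matrix with $n_0,n_1\ge n_*$, and put $N_*=m\min(n_0,n_1)$. Then $Z-A=\Xi_0+\Xi+F$, where $\Xi_0$ vanishes outside the corner, $\mathbb E\Xi=0$, and the following hold for large $n$.*

*(i) $\mathbb E\|\Xi_0\|_F^2\le\mathcal V/n_1+c/n_1^2$ and $\mathbb E\|F\|_F^2=o(\nu)$.*

*(ii) $\mathbb E\{\operatorname{tr}(B^\top\Xi)\}^2\le c_\eta\|B\|_F^2/N_*$ for every nonrandom $B$.*

*(iii) $\mathbb E\|\Pi_R\Xi\Pi_R\|_F^2\le c_\eta(R+R^2/m)/N_*$ for $R\le D$.*

*(iv) For nonrandom $R\times R$ matrices $0\preceq W_k\preceq I$, $R<k\le D$,*
$$\sum_k\mathbb E|W_k\Xi e_k|^2\le\frac{\sigma_0^2\sum_k\omega_k\operatorname{tr}(A_RW_k^2)}{(n_1-1)m_2}+\frac{c_\eta}{N_*}\Big\{R+\gamma\,\#\{k:W_k\ne0\}+\frac1m\sum_k\operatorname{tr}W_k^2\Big\}.$$

*Here $\gamma=\gamma(n,m,\eta)\ge1/m$ does not depend on the law of $X$, is bounded, and tends to zero as $\min(n,m)\to\infty$.*

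We next show that the grid contains a good tuning vector. Let $A^\circ$ be $A$ with its corner set to zero, and put $Q=M_0-\theta/\rho_1$.

**Lemma 6** *Fix $\eta\in\{1/8,1/9,\dots\}$ and $L\ge1$. For large $n$, the grid contains a nonrandom $q_0$, depending on the law of $X$, such that*
$$\mathbb E\|\hat A_{q_0}-A^\circ\|_F^2\le2\mathsf P\theta Q^{\frac1{2\alpha+1}}r_N+\big\{c\eta+c_\eta L^{-1/(2\alpha)}+c_{\eta,L}\gamma+o(1)\big\}\nu.\tag{13}$$

*Proof.* Put
$$I_\alpha=\int_0^1(1-z^\alpha)^2dz=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)},\qquad\Psi(y)=\kappa Qy+\sigma_0^2\omega I_\alpha\theta^{1+1/(2\alpha)}y^{-1/(2\alpha)}.$$
Differentiation gives $\inf_{y>0}\Psi(y)=\mathsf P\theta Q^{1/(2\alpha+1)}$. The two terms of $\Psi$ are monotone in opposite directions, so some $y\in[1/L,L]$ satisfies
$$\Psi(y)\le\mathsf P\theta Q^{1/(2\alpha+1)}+cL^{-1/(2\alpha)}.\tag{14}$$
Choose $q_0$ with the given $\eta$ and with
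$$1\le\frac R{Lr_N^{-1/(4\alpha)}}\le2,\qquad1\le\frac\delta{L^2\sqrt\nu}\le e,\qquad0\le a-\alpha\le\ell^{-2},\qquad1\le\frac\lambda{yr_N}\le e^{1/\ell}.$$
This is possible for large $n$. Since $r_N^{-1/(2\alpha)}=Nr_N$, we have
$$\frac RN=o(r_N),\qquad\frac{R^2}N\le4L^2r_N,\qquad1\le\frac{\lambda k^{2a}}{yr_Nk^{2\alpha}}\le e^{3/\ell}\quad(k\le D).\tag{15}$$

The matrices $Z^{(1)}$ and $Z^{(2)}$ are independent. Given $Z^{(1)}$, the map $Z^{(2)}\mapsto\hat A_{q_0}$ is linear, has norm at most $\sqrt2$, and ignores the corner. By Lemma 5(i) and Minkowski's inequality, it suffices to prove (13) with $Z^{(2)}$ replaced by $A+\Xi$. As $\Xi$ is centered, the conditional risk then splits into squared bias and variance.

*Diagonal blocks.* By Lemma 5(iii) and (15), the leading $R\times R$ block contributes at most $\{c_{\eta,L}/m+o(1)\}r_N$. The entries with $j,k>R$ contribute at most
$$\Big(\sum_{k>R}a_{kk}\Big)^2\le M_0^2\rho_R^2\le cL^{-4\alpha}r_N.$$
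The two remaining blocks have equal errors, so we treat one of them.

*The pilot.* Let $\Delta=\|\tilde A-A_R\|_F$. Projection on a convex set is a contraction. Hence Lemma 5(i), Lemma 5(iii) and (15) give $\mathbb E\Delta^2\le c_\eta L^2\nu$, and so $\mathbb E\Delta/\delta\le c_\eta/L$. Since $\Gamma\succeq\delta I$,
$$A_R\preceq(1+\Delta/\delta)\Gamma,\qquad\Gamma\preceq A_R+(\delta+\Delta)I.\tag{16}$$

*Bias.* Definition (5) implies $(I-W_k)\Gamma(I-W_k)\preceq\lambda k^{2a}I$. By (3) and (16),
$$|(I-W_k)\mathbf a_k|^2\le(1+\Delta/\delta)\lambda k^{2a}a_{kk}.$$
Also, $\sum_{k>R}a_{kk}/\rho_k\le M_0-\operatorname{tr}A_R/\rho_1=Q+o(1)$. Therefore
$$\mathbb E\sum_{R<k\le D}|(I-W_k)\mathbf a_k|^2\le\{(1+c_\eta/L)\kappa Qy+o(1)\}r_N.\tag{17}$$

*Variance.* Since $R\to\infty$, we have $\sum_{R<k\le z}\omega_k\le(\omega+o(1))z$ uniformly in $z>0$. Integration by parts gives, uniformly in $b>0$,
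$$\sum_{k>R}\omega_k\{1-(k/b)^\alpha\}_+^2\le(\omega+o(1))I_\alpha b.$$
Apply this with $b=\{g/(yr_N)\}^{1/(2\alpha)}$ for each eigenvalue $g$ of $\Gamma$. By (15),
$$\sum_k\omega_kW_k^2\preceq(\omega+o(1))I_\alpha\,y^{-1/(2\alpha)}Nr_N\,\Gamma^{1/(2\alpha)}.\tag{18}$$
Because $\omega_k\ge1/p_+$, it follows that $\sum_k\operatorname{tr}W_k^2\le c_LNr_N\operatorname{tr}\Gamma^{1/(2\alpha)}$. Directly from (5), $\#\{k:W_k\ne0\}\le c_LNr_N\|\Gamma\|^{1/(2\alpha)}$.

Powers with exponent in $(0,1)$ are operator monotone, by the Löwner–Heinz inequality. Thus (16) gives
$$\Gamma^{1/(2\alpha)}\preceq A_R^{1/(2\alpha)}+(\delta+\Delta)^{1/(2\alpha)}I,\qquad\mathbb E(\delta+\Delta)^{1/(2\alpha)}\le c_{\eta,L}\nu^{1/(4\alpha)}.$$
Consequently $\mathbb E\|\Gamma\|^{1/(2\alpha)}\le c$ and $\mathbb E\operatorname{tr}(A_R\Gamma^{1/(2\alpha)})\le\theta^{1+1/(2\alpha)}+o(1)$. By the second inequality in (3) and the choice of $R$,
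$$r_N\,\mathbb E\operatorname{tr}\Gamma^{1/(2\alpha)}\le cr_N+c_{\eta,L}r_N(\nu/r_N)^{1/(4\alpha)}\le c_{\eta,L}\nu.$$
For $Z^{(2)}$ we have $N_*\ge\eta N$ and $N/\{(n_1-1)m_2\}\le1+c\eta+c/m+o(1)$. Lemma 5(iv), applied conditionally on $Z^{(1)}$, now yields
$$\mathbb E\sum_k|W_k\Xi e_k|^2\le(1+c\eta)\sigma_0^2\omega I_\alpha\theta^{1+1/(2\alpha)}y^{-1/(2\alpha)}r_N+\{c_{\eta,L}\gamma+o(1)\}\nu.\tag{19}$$
Add twice (17), twice (19) and the diagonal blocks. Then (14) gives (13). ∎

We now account for the selection of $q$. Let $\Xi$ and $F$ refer to $Z^{(3)}$, which is independent of all the $\hat A_q$. Let $B_q$ be $\hat A_q-\hat A_{q_0}$ scaled to unit Frobenius norm, or zero if this difference vanishes. Each $B_q$ is zero on the corner. By the definition of $\hat q$,
$$\begin{aligned}\|\hat A_{\hat q}-A^\circ\|_F^2-\|\hat A_{q_0}-A^\circ\|_F^2&\le2\operatorname{tr}\{(\hat A_{\hat q}-\hat A_{q_0})^\top(\Xi+F)\}\\&\le2\|\hat A_{\hat q}-\hat A_{q_0}\|_F\,\Upsilon,\end{aligned}$$
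where $\Upsilon=\|F\|_F+\max_q|\operatorname{tr}(B_q^\top\Xi)|$. The triangle inequality then gives
$$\|\hat A_{\hat q}-A^\circ\|_F\le\|\hat A_{q_0}-A^\circ\|_F+2\Upsilon.$$
The grid has $O(\ell^8)$ points, so Lemma 5(i) and (ii) give $\mathbb E\Upsilon^2\le o(\nu)+c\ell^9/N=o(\nu)$. Thus (13) also holds for $\hat A_{\hat q}$.

By Lemma 5(i) and (iii), the corner of $Z^{(0)}$ has risk at most $\mathcal V/n+o(\nu)$. The coefficients with $\max(j,k)>D$ contribute at most $2\theta M_0\rho_D=o(\nu)$. Altogether,
$$\mathbb E\|\hat C-C_0\|^2_{L_2}\le\frac{\mathcal V}n+2\mathsf P\theta Q^{\frac1{2\alpha+1}}r_N+\big\{c\eta+c_\eta L^{-1/(2\alpha)}+c_{\eta,L}\gamma+o(1)\big\}\nu.$$
Conditions (a) and (b) give $\mathcal V\le c$. Taking $\eta=1/8$ and $L=1$ proves (i). For (ii), let $\min(n,m)\to\infty$, then $L\to\infty$, and then $\eta\to0$. ∎

### 6.3 Proof of Theorem 3

Like Cai and Yuan (2010), we use processes of rank one. The prior variances are Pinsker's, and the route to his constant through the van Trees inequality follows Belitser and Levit (1995).

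We use that inequality in the following form (Gill and Levit, 1995). Suppose a real parameter has a continuously differentiable, compactly supported prior density with Fisher information $I_0$. Suppose the model is regular, with Fisher information at most $I_1$ on the support. Then the Bayes mean squared error is at least $1/(I_0+I_1)$.

*The prior.* Fix $\theta,Q>0$ with $\theta/\rho_1+Q<M_0$, and fix $c_1\in(1,c_0)$. Take $\epsilon>0$ so small that
$$(1+\epsilon)(\theta/\rho_1+Q)<M_0,\qquad1+\epsilon<c_1<(1-\epsilon)c_0.$$
The function $w(y)=\{(y_*/y)^\alpha-1\}_+$ satisfies
$$\int_0^\infty y^{2\alpha}w=\frac{\alpha y_*^{2\alpha+1}}{(\alpha+1)(2\alpha+1)},\qquad\int_0^\infty\frac w{1+w}=\frac{\alpha y_*}{\alpha+1}.$$
Choose $y_*$ so that $\sigma_0^2\omega\int y^{2\alpha}w=\kappa Q$. Then $\sigma_0^2\omega\int w/(1+w)=\mathsf PQ^{1/(2\alpha+1)}$. Approximation by step functions gives points $0<y_0<\dots<y_L$ and heights $w_l>0$ such that
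$$\sigma_0^2\omega\sum_l(y_l-y_{l-1})y_l^{2\alpha}w_l<\kappa Q,\qquad\sigma_0^2\omega\sum_l(y_l-y_{l-1})\frac{w_l}{1+w_l}\ge\mathsf PQ^{\frac1{2\alpha+1}}-\epsilon.\tag{20}$$

Let $d=N^{1/(2\alpha+1)}$, $d_l=\lfloor y_ld\rfloor$ and $\mathcal B_l=\{k:d_{l-1}<k\le d_l\}$. For large $n$, no block contains the index 1. Diagonalizing $G_{\mathcal B_l}$ gives an $L_2$-orthonormal basis $\{f_i:i\in\mathcal B_l\}$ of the span of $\{\varphi_k:k\in\mathcal B_l\}$, with eigenvalues $p_i=\int f_i^2p\in[p_-,p_+]$.

Take $f$ in (12) to be the $L_2$ projection of $\varphi_k/p$ on this span, and use $\langle\varphi_k/p,\varphi_j\rangle=\langle\varphi_j/p,\varphi_k\rangle$. The minima in (12), summed over $\mathcal B_l$, are then at most
$$p_+\sum_{r\in\{d_{l-1},d_l\}}\ \sum_{k\le r}\|(I-\Pi_r)(\varphi_k/p)\|^2_{L_2}.$$
Hence (R) gives
$$\sum_{i\in\mathcal B_l}p_i^{-1}=\operatorname{tr}G_{\mathcal B_l}^{-1}=(\omega+o(1))(y_l-y_{l-1})d.\tag{21}$$

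Let the $z_i$ be independent, with a common smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\epsilon$. Such a density is obtained by smoothly truncating the square root of the normal density and rescaling. Independently, give $v$ a fixed smooth prior on $[1-\epsilon,1+\epsilon]$ with finite information. Put
$$X=\beta\psi,\qquad\psi=\sqrt\theta\,\varphi_1+g,\qquad g=\sum_ib_if_i,\qquad b_i=\Big(\frac{\sigma_0^2w_l}{Np_i}\Big)^{1/2}z_i\quad(i\in\mathcal B_l).$$
The parameters are $v$ and $g$. Given them, $\beta$ equals $\pm\sqrt{c_1}$ with probability $v/(2c_1)$ each, and zero otherwise. Thus $\mu_0=0$, $C_0=v\,\psi\otimes\psi$, and $\beta$ has kurtosis $c_1/v<c_0$.

We have $\|g\|^2_{\mathcal H(K)}\le\sum_l\rho_{d_l}^{-1}\sum_{i\in\mathcal B_l}b_i^2$. The right side is a sum of $O(d)$ independent terms, each bounded by $O(1/d)$. By (20) and (21), its mean converges to a number below $Q$. By Hoeffding's inequality, the law of $X$ lies in $\mathcal P_0$ except with prior probability $e^{-c'd}$, for some $c'>0$ not depending on $n$ or $m$.

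Projecting an estimator on the ball $\|C\|_{L_2}\le\rho_1M_0$ does not increase its loss on $\mathcal P_0$, and makes its loss bounded on the support of the prior. So $\mathcal R_{n,m}(\mathcal P_0)$ is at least the Bayes risk minus $o(r_N)$.

*Proof of (i).* Reveal the amplitude $\beta$ of every curve, which cannot increase the Bayes risk. The information for $v$ is $n/\{v(c_1-v)\}$, and that for $b_i$ is $Nvp_i/\sigma_0^2$. The coefficient of $C_0$ on $\varphi_1\otimes\varphi_1$ is $v\theta$. Its coefficients on $\varphi_1\otimes f_i$ and $f_i\otimes\varphi_1$ both equal $v\sqrt\theta\,b_i$.

Apply Bessel's inequality, and then the van Trees inequality to each parameter with the others held fixed. The Bayes risk is at least
$$\frac{\theta^2(1-o(1))}n\min_{|v-1|\le\epsilon}v(c_1-v)+\frac{2\theta(1-\epsilon)^2}{1+\epsilon}\sum_l\sum_{i\in\mathcal B_l}\frac{\sigma_0^2}{Np_i}\,\frac{w_l}{1+w_l}.$$
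By (20), (21) and $d/N=r_N$, the double sum is at least $\{\mathsf PQ^{1/(2\alpha+1)}-\epsilon-o(1)\}r_N$.

Now let $\epsilon\downarrow0$, $c_1\uparrow c_0$ and $Q\uparrow M_0-\theta/\rho_1$. For each fixed $\theta\in(0,\rho_1M_0)$, the minimax risk is at least the expression in braces in (2), minus $o(\nu)$. After division by $\nu$, these expressions are equicontinuous in $\theta$, so finitely many values of $\theta$ approximate the maximum uniformly. Since $\mathcal R^*_{n,m}\asymp\nu$, (i) follows.

*Proof of (ii).* Now take $\beta=\pm1$ with equal probabilities, so that $v=1$, and do not reveal it. By (10), $\|g\|_\infty\to0$ uniformly on the support of the prior. Thus $\|\psi\|_\infty\le\sqrt{\rho_1M_0}\|\varphi_1\|_\infty+1$ for large $n$.

For one curve, the score for $b_i$ with $\beta$ observed is
$$S=\sigma_0^{-2}\sum_jf_i(T_j)\{\beta Y_j-\psi(T_j)\}.$$
The actual score is $\mathbb E(S\mid Y,T)$. Its variance is
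$$\frac{mp_i}{\sigma_0^2}-\sigma_0^{-4}\,\mathbb E\Big[\operatorname{sech}^2\Big(\sigma_0^{-2}\sum_jY_j\psi(T_j)\Big)\Big(\sum_jf_i(T_j)Y_j\Big)^2\Big].$$
On the unit ball of $\mathbb R^m$, both the $\operatorname{sech}^2$ factor and the density of $Y$ given $T$ are bounded below by positive constants. These constants depend only on $m$, $\sigma_0$, $K$ and $M_0$. Integrating over the ball shows that the expectation is at least a positive multiple of $\mathbb E\sum_jf_i^2(T_j)=mp_i$.

The total information is therefore at most $(1-\delta_m)Np_i/\sigma_0^2$, where $\delta_m\in(0,1)$ does not depend on $\epsilon$ or on the $y_l$ and $w_l$. Repeat the argument for the $b_i$, with $\sigma_0^2/(1-\delta_m)$ in place of $\sigma_0^2$ in the prior and in $\mathsf P$. Since $1/n=o(r_N)$ for fixed $m$, the lower limit in (ii) is at least $(1-\delta_m)^{-2\alpha/(2\alpha+1)}>1$. ∎

### 6.4 Proof of Theorem 4

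Take a law in $\mathcal P_c$. Apply the centered condition (b) to $f=\sum_{k\le d}z_k\varphi_k$, and average over independent standard normal $z_k$. This gives
$$3\,\mathbb E\|\Pi_d(X-\mu_0)\|_{L_2}^4\le c_0\{(\operatorname{tr}A_d)^2+2\|A_d\|_F^2\}.$$
Let $d\to\infty$. Since $c_0\ge3/2$ and $\|C_0\|_{L_2}\le\theta$,
$$\mathcal V\le\frac{c_0}3\theta^2+\Big(\frac{2c_0}3-1\Big)\|C_0\|^2_{L_2}\le(c_0-1)\theta^2.$$
Hence, when $m\to\infty$, (8) is at most $(1+o(1))\mathcal R^*_{n,m}$ on $\mathcal P_c\supset\mathcal P_0$. If $m=o(n^{1/(2\alpha)})$, then $\mathcal V/n=o(r_N)$, and the same bound holds on $\mathcal P$. Theorem 3(i) gives the matching lower bound.

If $m$ does not tend to infinity, it is constant along a subsequence, and Theorem 3(ii) applies. ∎

## References

[1] Belitser, E. and Levit, B. (1995), On minimax filtering over ellipsoids, *Mathematical Methods of Statistics*, **4**, 259–273.

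[2] Cai, T.T. and Yuan, M. (2010), Nonparametric covariance function estimation for functional and longitudinal data, Technical report, University of Pennsylvania and Georgia Institute of Technology.

[3] Efromovich, S. (1999), *Nonparametric Curve Estimation*, Springer, New York.

[4] Efromovich, S. and Pinsker, M. (1996), Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression, *Statistica Sinica*, **6**, 925–942.

[5] Gill, R.D. and Levit, B. (1995), Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

[6] Gupta, N. and Sriperumbudur, B.K. (2026), Minimax optimal estimation of mean and covariance functions with spectral regularization, arXiv:2603.18311.

[7] Hall, P., Müller, H.-G. and Wang, J.-L. (2006), Properties of principal component methods for functional and longitudinal data analysis, *Annals of Statistics*, **34**, 1493–1517.

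[8] Matsuda, T. (2022), Adapting to general quadratic loss via singular value shrinkage, arXiv:2205.13840.

[9] Paul, D. and Peng, J. (2009), Consistency of restricted maximum likelihood estimators of principal components, *Annals of Statistics*, **37**, 1229–1271.

[10] Pinsker, M.S. (1980), Optimal filtering of square-integrable signals in Gaussian noise, *Problems of Information Transmission*, **16**, 120–133.

[11] Terada, Y. and Yara, A. (2026), A theory of nonparametric covariance function estimation for discretely observed data, arXiv:2603.23302.

[12] Tropp, J.A. (2012), User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics*, **12**, 389–434.

[13] Wong, R.K.W. and Zhang, X. (2017), Nonparametric operator-regularized covariance function estimation for functional data, arXiv:1701.06263.

[14] Yan, S. and Yao, F. (2026), Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

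[15] Yao, F., Müller, H.-G. and Wang, J.-L. (2005), Functional data analysis for sparse longitudinal data, *Journal of the American Statistical Association*, **100**, 577–590.

## Appendix

### A.1 Proof of Lemma 5

Constants in this proof may depend on $\eta$, except in the bound for $\Xi_0$. Write $x=(x_1,\dots,x_D)^\top$, $X^\perp=X-x^\top\phi$, $G=\int\phi\phi^\top p$ and $\bar\Pi=I-\Pi_J$. Note that
$$p_-I\preceq G\preceq p_+I,\qquad N_*\ge N/(8\sqrt\ell),\qquad J\le\Lambda_J\le\log(1+m)\le\ell\le D.$$

Every continuous linear functional $\mathsf L$ on $\mathcal H(K)$ satisfies
$$\mathbb E|\mathsf L(X)|^4\le c\{\mathbb E|\mathsf L(X)|^2\}^2.\tag{22}$$
For $\mathsf L(\Pi_dX)$ this is (b), combined with the triangle inequality in the case of $\mathcal P_c$. Fatou's lemma and dominated convergence allow $d\to\infty$. By Minkowski's inequality, (22) extends to continuous linear maps into $\mathbb R^D$ or $L_2$. Together with (10), it gives $\sup_t\mathbb EX^4(t)\le c$.

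**Step 1: the Gram matrix.** Let $S_i$ be independent, centered, symmetric $D\times D$ matrices with $\|S_i\|\le b$ and $\|\sum\mathbb ES_i^2\|\le s^2$. The matrix Bernstein inequality (Tropp, 2012) states that
$$P\Big(\Big\|\sum_iS_i\Big\|>h\Big)\le2D\exp\{-h^2/(2s^2+2bh/3)\}.$$
For $\hat G-G$, both $b$ and $s^2$ can be taken to be $c\Lambda_D/N_*\le c\ell^{3/2}/D$. Put $h=\ell^2/\sqrt D$, which is at most a negative power of $N$ by (11). The event $\mathcal E=\{\|\hat G-G\|\le h\}$ then fails with probability smaller than every power of $1/N$.

Define $H=\Omega G-I$, $H_1=G^{-1}(G-\hat G)$ and $\Phi=\Omega G\Omega$. Then $H-H_1=HH_1-\Omega/N$. On $\mathcal E$,
$$\|\Omega\|\le c,\qquad\|H\|+\|H_1\|+\|\Phi-G^{-1}\|\le ch.\tag{23}$$
In particular, $\Phi_{kk}\le\omega_k+ch$ by (12).

The matrix $H_1$ is a centered average of independent terms. For nonrandom $B_1,B_2$, bounding a variance by a second moment gives
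$$\mathbb E\|B_1^\top H_1B_2\|_F^2\le\frac1{N_*}\int|B_1^\top G^{-1}\phi|^2|B_2^\top\phi|^2p\le\frac c{N_*}\|B_1\|_F^2\sup_t|B_2^\top\phi(t)|^2.\tag{24}$$
The same bound holds for $\mathbb E\{\operatorname{tr}(B_1^\top H_1B_2)\}^2$ when the product is square.

**Step 2: the decomposition.** Covariances below are conditional on $\hat G$. By (4), the means of $U$ and $V$ given $X$ and $\hat G$ are
$$u=x+Hx+\Omega\int X^\perp\phi\,p,\qquad v=u-H\Pi_Ju.$$
Both are linear in $X$. On $\mathcal E$, Bessel's inequality gives
$$|u-x|+|v-x|\le c(h|x|+\|X^\perp\|_{L_2}),\qquad\text{and}\qquad\mathbb E\|X^\perp\|^2_{L_2}\le M_0\rho_D.\tag{25}$$
Define
$$\Xi_0=\Pi_\ell\{\hat S(x,x)-A\}\Pi_\ell,\qquad\Xi_1=1_{\mathcal E}\{Z-\hat S(u,v)\},\qquad\Xi_2=H_1A+A\bar\Pi H_1^\top.$$
Put $\Xi=\Xi_1+\Xi_2$ and $F=Z-A-\Xi_0-\Xi$.

Given $\hat G$ and the curves, the vectors $\xi_i=U_i-u_i$ and $\zeta_i=V_i-v_i$ are mutually independent and centered. Hence $\mathbb E(\Xi_1\mid\hat G)=0$. It follows that $\Xi$ is centered and that $\Xi_1$ and $\Xi_2$ are uncorrelated.

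**Step 3: proof of (i).** For independent, identically distributed centered pairs $(y_i,z_i)$,
$$\hat S(y,z)=\frac1{n_1}\sum_iy_iz_i^\top-\frac1{n_1(n_1-1)}\sum_{i\ne i'}y_iz_{i'}^\top.\tag{26}$$
The two sums are uncorrelated, so
$$\mathbb E\|\hat S(y,z)-\operatorname{Cov}(y,z)\|_F^2\le\frac{\mathbb E\|yz^\top-\operatorname{Cov}(y,z)\|_F^2}{n_1}+\frac{2\,\mathbb E|y|^2\,\mathbb E|z|^2}{n_1(n_1-1)}.\tag{27}$$
Since $\hat S$ is unchanged by centering, this proves the bound for $\Xi_0$.

On $\mathcal E$ we have $F=F_1+F_2$, where
$$F_1=\hat S(u,v)-\operatorname{Cov}(u,v)-\Xi_0,\qquad F_2=\operatorname{Cov}(u,v)-A-\Xi_2.$$
Apply (27) to the centered versions of $(u-\Pi_\ell x,\,v)$ and $(\Pi_\ell x,\,v-\Pi_\ell x)$. With (22) and (25), this gives
$$\mathbb E1_{\mathcal E}\|F_1\|_F^2\le c(h^2+\rho_\ell)/n_1=o(1/n).$$
The last step uses $n/n_1\le8\sqrt\ell$ and $\rho_\ell\le c\ell^{-2\alpha}$.

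For $F_2$, put $u'=u-x-H_1x$ and $v'=v-x-H_1\bar\Pi x$. Then
$$u'=(H-H_1)x+\Omega\int X^\perp\phi\,p,\qquad v'=u'-(H-H_1)\Pi_Jx-H\Pi_J(H_1x+u'),$$
so that on $\mathcal E$,
$$|u'|+|v'|\le c\big(h|H_1x|+h|H_1\Pi_Jx|+|x|/N+\|X^\perp\|_{L_2}\big).$$
Moreover,
$$F_2=\operatorname{Cov}(H_1x,H_1\bar\Pi x)+\operatorname{Cov}(u',v)+\operatorname{Cov}(x+H_1x,v').$$
Use $\|\operatorname{Cov}(y,z)\|_F^2\le\mathbb E|y|^2\,\mathbb E|z|^2$ conditionally on $\hat G$. By (24) and (10), $\mathbb E|H_1x|^2+\mathbb E|H_1\Pi_Jx|^2\le cD/N_*$. Hence
$$\mathbb E1_{\mathcal E}\|F_2\|_F^2\le c(h^2D/N_*+N^{-2}+\rho_D)\le c(\ell^5/N+\rho_D)=o(r_N).$$

Finally, we always have $\|\Omega\|\le N$ and $|\phi|^2\le N\ell$. Thus $\mathbb E(|U|^2+|V|^2\mid X,\hat G)\le N^c(1+\|X\|_{L_2}^2)$. Since $U$ and $V$ are conditionally independent, $\mathbb E(\|F\|_F^2\mid\hat G)$ is bounded by a fixed power of $N$. The contribution of $\mathcal E^c$ is therefore $o(\nu)$, and (i) follows.

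**Step 4: the term $\Xi_2$.** We have $A\phi(t)=\operatorname{Cov}\{x,x^\top\phi(t)\}$, and similarly for $A\bar\Pi\phi(t)$. So (10) gives $\sup_t|A\phi(t)|^2\le c$ and $\sup_t|A\bar\Pi\phi(t)|^2\le c\tau_J$. By (24),
$$\mathbb E\{\operatorname{tr}(B^\top\Xi_2)\}^2\le\frac{c\|B\|_F^2}{N_*},\qquad\mathbb E\|\Pi_RH_1A\|_F^2\le\frac{cR}{N_*},\qquad\mathbb E|A\bar\Pi H_1^\top e_k|^2\le\frac{c\tau_J}{N_*}.\tag{28}$$
Set
$$\gamma=\tau_J+\frac{\log^2(1+m)}m+\ell(h+\sqrt{\rho_D}).$$
This has the stated properties, because $J\to\infty$ as $m\to\infty$. By (28), $\Xi_2$ satisfies (ii) and (iii), and its contribution to (iv) is at most $c(R+\gamma\,\#\{k:W_k\ne0\})/N_*$.

**Step 5: the term $\Xi_1$.** Condition on a value of $\hat G$ for which $\mathcal E$ holds. Put $\chi=\Omega\phi$, so that $\int\chi\chi^\top p=\Phi$. Then
$$\operatorname{Cov}(U\mid X)\preceq\frac1{m_1}\int(\sigma_0^2+X^2)\chi\chi^\top p.\tag{29}$$
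The same calculation shows that $t_X=\operatorname{tr}\operatorname{Cov}(\tilde x\mid X)$ satisfies $(\mathbb Et_X^2)^{1/2}\le cJ/m$. Here we used that $m_0\ge\eta m/2$ whenever $J\ge1$.

Next, $\mathbb E(V\mid X,\tilde x)=u-H\tilde x$, and $H\operatorname{Cov}(\tilde x\mid X)H^\top\preceq ch^2t_X\Phi$ by (23). Conditioning on $\tilde x$ therefore gives
$$\operatorname{Cov}(V\mid X)\preceq\frac1{m_2}\int(\sigma_0^2+\varrho_X)\chi\chi^\top p,\tag{30}$$
where
$$\varrho_X(t)=\{X(t)-\phi(t)^\top\Pi_Ju\}^2+(\Lambda_J+cmh^2)t_X.$$
By (10), (22) and (25),
$$\sup_t\{\mathbb E\varrho_X^2(t)\}^{1/2}\le c\{\tau_J+\Lambda_J(h^2+\rho_D)+\Lambda_JJ/m+h^2J\}\le c\gamma.\tag{31}$$

Now $\Xi_1=\hat S(u,\zeta)+\hat S(\xi,v)+\hat S(\xi,\zeta)$, and the three terms are uncorrelated. The first equals $(n_1-1)^{-1}\sum_i(u_i-\bar u)\zeta_i^\top$. By (30),
$$\mathbb E\{\operatorname{tr}(B^\top\hat S(u,\zeta))\}^2\le\frac{n_1}{(n_1-1)^2m_2}\int\mathbb E\big[(\sigma_0^2+\varrho_{X_1})\{(u_1-\bar u)^\top B\chi\}^2\big]p.$$
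The part containing $\sigma_0^2$ is evaluated exactly, using $\mathbb E(u_1-\bar u)(u_1-\bar u)^\top=(1-1/n_1)\operatorname{Cov}(u)$. By the Cauchy–Schwarz inequality, (22) and (31), the integral containing $\varrho_{X_1}$ is at most
$$c\gamma\int\mathbb E(u^\top B\chi)^2p\le c\gamma\,\mathbb E|B^\top u|^2.$$

The same argument with (29) bounds the contribution of $\hat S(\xi,v)$ by $c\,\mathbb E|Bv|^2/N_*$. For $\hat S(\xi,\zeta)$, all the summands in (26) are uncorrelated, and their squared coefficients sum to $1/(n_1-1)$. Also, (29)–(31) give $\mathbb E(\xi_i^\top B\zeta_{i'})^2\le c\|B\|_F^2/m^2$ for all $i,i'$. Collecting the three terms,
$$\mathbb E\{\operatorname{tr}(B^\top\Xi_1)\}^2\le\frac{\sigma_0^2\operatorname{tr}\{B^\top\operatorname{Cov}(u)B\Phi\}}{(n_1-1)m_2}+\frac c{N_*}\Big\{\gamma\,\mathbb E|B^\top u|^2+\mathbb E|Bv|^2+\frac{\|B\|_F^2}m\Big\}.\tag{32}$$

Since $\mathbb E|u|^2+\mathbb E|v|^2\le c$, this proves (ii). Summing (32) over $B=e_je_k^\top$ with $j,k\le R$ proves (iii). Summing it over $B=W_ke_je_k^\top$ with $j\le R$ gives
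$$\mathbb E|W_k\Xi_1e_k|^2\le\frac{\sigma_0^2\Phi_{kk}\operatorname{tr}\{\operatorname{Cov}(u)W_k^2\}}{(n_1-1)m_2}+\frac c{N_*}\Big[\gamma\,\mathbb E|W_ku|^2+\Big\{\mathbb E(e_k^\top v)^2+\frac1m\Big\}\operatorname{tr}W_k^2\Big].$$
By $\Phi_{kk}\le\omega_k+ch$ and (25),
$$\Phi_{kk}\operatorname{tr}\{\operatorname{Cov}(u)W_k^2\}\le\omega_k\operatorname{tr}(A_RW_k^2)+c\gamma\,1\{W_k\ne0\}.$$
Finally, $\sum_k\mathbb E(e_k^\top v)^2\operatorname{tr}W_k^2\le R\,\mathbb E|v|^2\le cR$. Summing over $k$, averaging over $\hat G$ and adding the contribution from Step 4 proves (iv). ∎
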